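# Covariate Effects on the Reproduction Number Are Identified Without Knowing the Generation Interval or the Reporting Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early in an outbreak, the effects of weather, behavior and policy on transmission must be estimated from reported cases, while the generation interval is uncertain and testing is changing. Renewal-equation methods take the generation interval and the reporting process from other sources or give them a parametric form. We show that neither is necessary. In a time-since-infection regression with autoregressive dynamics and latent errors, the regression and autoregressive coefficients are identified from reported cases and unconfounded time-varying covariates. The generation interval, ascertainment, delays, importation and errors may be unknown, random, time-varying and mutually dependent. The covariates may also affect reporting. An online estimator converges at the parametric rate, for many areas or for one long series, without stationarity. When the reproduction number is common to the areas, it is itself identified up to one exponential tilt, which the mean generation interval removes. We also identify the effects of discrete interventions nonparametrically, and show that the minimax rate slows to $n^{-1/4}$ when arbitrarily weak effects are allowed.

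## 1. Introduction

Among the first questions asked about a new pathogen is how much its transmission responds to distancing, temperature or a closure. The available data are usually daily reported cases and a few covariates for each local area. Contact-tracing and serological studies come later. A rise in cases may reflect more transmission or more testing, and one covariate may drive both.

The standard tool is the time-since-infection (TSI) model (Fraser, 2007; Cori et al., 2013). It relates the new infections $I_t$ on day $t$ to earlier ones through

$$E(I_t\mid \text{past})=R_t\sum_{s\ge1}\omega_sI_{t-s},$$

where $R_t$ is the reproduction number and $\omega$ is the generation interval distribution. Covariate effects are obtained by regressing $\log R_t$ on local factors. This requires $\omega$, because the same growth rate corresponds to different reproduction numbers under different generation intervals (Wallinga and Lipsitch, 2007). It also requires a link between infections and reported cases (Gostic et al., 2020).

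Earlier work supplies these inputs in various ways. Quick, Dey and Lin (2021) use testing and serological data. Hettinger, Rubin and Huang (2023) combine day-of-week reporting effects with a mixture of published serial intervals. Bong, Ventura and Wasserman (2023) note that the general model with unknown generation interval, delay and ascertainment is not identified, and they fix the two distributions and take ascertainment to be constant. Goldwasser, Tibshirani and Bilinski (2026) treat the delay as known and need external estimates of time-varying ascertainment. Bonvini et al. (2022) allow covariates to respond to the epidemic, in a working model whose generation interval is one time step. Kenah (2015) leaves the timing of transmission unspecified, but uses individual-level infection data.

Our starting point is the model of Shi, Morris, Rubin and Huang (2022). They fix $\omega$, work with case counts alone, and add a latent error to an autoregression for $\log R_t$ to absorb defects in the data. They leave the consistency of their estimator open, and conjecture that stationarity and uniform ergodicity will be needed. Behind this lies a more basic question: do reported cases determine the covariate effects at all when neither $\omega$ nor the reporting process is known?

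We show that they do. The reason is that a chain of transmission has at most one link on any given day. Suppose a scalar covariate multiplies $R_v$ by $e^{\beta z_v}$. The expected number of cases reported well after day $v$ is then $a_0+a_1e^{\beta z_v}$, where $a_0$ counts the chains that skip day $v$ and $a_1$ counts those that use it. The generation interval, the reporting process and the latent errors affect $a_0$ and $a_1$, but not the exponent. For example, if the covariates are independent standard normal variables and $C$ is such a later count, then

$$\beta=\frac{E\{C(Z_v^2-1)\}}{E(CZ_v)}$$

whenever the denominator is nonzero.

We develop this observation for vector covariates, unknown autoregressive dynamics, and covariates that respond to reported cases and alter reporting. The main results are identification (Theorem 3.1) and a parametric rate without stationarity (Theorem 3.2). The remaining theorems give confidence intervals, describe what can be learned about $R_t$ itself, treat discrete interventions, and determine the minimax rate.

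Several ingredients are borrowed. Sums over ancestral lineages, and the reading of sensitivities as lineage frequencies, come from population biology (Leibler and Kussell, 2010; Bienvenu and Legendre, 2015). Inverse probability weighting is from Robins, Hernán and Brumback (2000), and is applied to renewal models by Bong, Ventura and Wasserman (2024). Estimating derivatives by integration by parts follows Stoker (1986). Our criterion is a relative of those used for blind deconvolution of discrete signals (Godard, 1980; Gamboa and Gassiat, 1996). What is new, to our knowledge, is that the lineage plays the role of such a signal, which frees the covariate effects from the generation interval and the reporting process.

## 2. Method

This section presents the model, the estimator and its standard errors.

### 2.1 A local-area model with unknown generation interval and reporting

We observe covariates $Z_{it}\in\mathbb R^p$ and reported cases $C_{it}$ in areas $i=1,\dots,n$ on days $t=1,\dots,N$. The index $i$ is usually suppressed.

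Because covariates may respond to reported cases, we specify the epidemic along each fixed covariate path $z=(z_1,z_2,\dots)$. Let $I_t(z)\ge0$ be the infections on day $t$, which depend on $z_1,\dots,z_t$. Let $C_{t,d}(z)\ge0$ be the number of them reported on day $t+d$, which depends on $z_1,\dots,z_{t+d}$. Here $0\le d\le D$, and $D$ is a known upper bound. The epidemic starts from finitely many unreported infections $I_t$, $t\le0$. The observed count is $C_t=\sum_{d=0}^DC_{t-d,d}(Z)$.

A $\sigma$-field $\mathcal E$, called the environment, carries the initial infections and all nuisance quantities for all areas and days. Chance in transmission and reporting is carried by variables $U_t$. Thus $I_t(z)$ and $C_{t,d}(z)$ are jointly measurable functions of $z$, the environment and $U_1,\dots,U_t$. Writing $E_t$ for integration over $U_t$, we assume for all $z$ and $t\ge1$ that

$$\mu_t(z):=E_tI_t(z)=R_t(z)\Lambda_t(z)+\iota_t,\qquad \Lambda_t(z)=\sum_{s\ge1}\omega_{t,s}I_{t-s}(z),\tag{2.1}$$

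$$E_tC_{t,d}(z)=\rho_{t,d}(z)\,\mu_t(z),\tag{2.2}$$

$$\log R_t(z)=\beta^Tz_t+\sum_{m=1}^q\theta_m\log R_{t-m}(z)+\epsilon_t.\tag{2.3}$$

The parameter of interest is $\gamma=(\beta,\theta)$. The nuisance quantities are:

- the generation interval distribution $(\omega_{t,s})_{s\ge1}$;
- the importation rate $\iota_t\ge0$;
- the reporting probability $\rho_{t,d}(z)\ge0$, which may depend in any way on $z_{t+d-D},\dots,z_{t+d}$, but on no other covariates;
- the error $\epsilon_t$, which includes the intercept and any time-constant factors, and the starting values of (2.3).

All of these are $\mathcal E$-measurable, and their joint law is unrestricted. No distribution is assumed for the counts. Equation (2.3) is the log-linear model of Shi et al. (2022). The case $q=0$ covers a static covariate effect with an arbitrary serially dependent error.

Define $\psi_j=0$ for $j<0$, $\psi_0=1$, and $\psi_j=\sum_m\theta_m\psi_{j-m}$ for $j\ge1$. Solving (2.3) gives

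$$\log R_t(z)=\alpha_t+\sum_{v=1}^t\psi_{t-v}\,\beta^Tz_v,\tag{2.4}$$

with $\alpha_t$ measurable with respect to $\mathcal E$.

Finally, $Z_t$ is a function of the area's observed past and a variable $V_t$. All the $U$'s and $V$'s are independent of one another and of $\mathcal E$. This is the usual assumption of no unmeasured confounding. We assume that the conditional density $f_t$ of $Z_t$ given the observed past is positive on a fixed compact box $B$ with nonempty interior.

### 2.2 Estimation

Fix $k\ge q+2$ and put $L=k+2D+1$. Divide each series into blocks of days $u+1,\dots,u+L$, for $u=0,L,2L,\dots$. There are $J=n\lfloor N/L\rfloor$ blocks in all. Let $\mathbf Z_u$ be the covariates in a block, fix an integer $H\ge1$, and set

$$Y_u=\sum_{t=u+L-D}^{u+L}C_t,\qquad M_u=1+\sum_{t=u-H+1}^uC_t,\qquad W_u=\frac{Y_u\,1\{\mathbf Z_u\in B^L\}}{M_u\prod_{t=u+1}^{u+L}f_t(Z_t)}.$$

The factor $M_u$ only stabilizes the scale, and $M_0=1$. Let $\mathcal F_u$ be generated by $\mathcal E$ and the area's $U_t,V_t$ for $t\le u$. Within a block we renumber the days $1,\dots,L$, and $R_w(z)$ is evaluated with the earlier covariates at their realized values.

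**Lemma 2.1 (Lineage expansion).** *Suppose $EW_u<\infty$. There are $\mathcal F_u$-measurable functions $c_S\ge0$ of $z_{k+1},\dots,z_L$ alone, indexed by $S\subseteq\{1,\dots,L\}$, such that for every bounded measurable $h$,*

$$E\{W_uh(\mathbf Z_u)\mid\mathcal F_u\}=\sum_S\int_{B^L}h(z)T_S(z)\,dz,\qquad T_S(z)=c_S(z)\prod_{w\in S}R_w(z).$$

The set $S$ lists the days on which a chain leading to a reported case was transmitted locally. Let $\nabla_v$ be the gradient in $z_v$, and put $y_v(S)=\sum_{w\in S}\psi_{w-v}$. By (2.4) and the recursion for $\psi$,

$$\nabla_vT_S=\beta\,y_v(S)\,T_S\quad(v\le k),\qquad y_v(S)-\sum_{m=1}^q\theta_my_{v+m}(S)=1\{v\in S\}.\tag{2.5}$$

Hence the operator $\nabla_2-\sum_m\theta_m\nabla_{2+m}$ multiplies every term $T_S$ by either $0$ or $\beta$. We estimate $\gamma$ by searching for an operator with this property.

Fix a smooth probability density $\varphi$ supported in the interior of $B^L$. For a candidate $g=(b,\vartheta)$, define

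$$\mathcal D_\vartheta=-\nabla_2+\sum_{m=1}^q\vartheta_m\nabla_{2+m},\qquad h_g=|\mathcal D_\vartheta|^2\,|\mathcal D_\vartheta-b|^2\varphi,$$

where $|\cdot|^2$ is the sum of squares of the $p$ components. Let

$$\nu_u(S)=\int\varphi\,T_S\,dz,\qquad \tau_\vartheta(S)=y_2(S)-\sum_m\vartheta_my_{2+m}(S).$$

Lemma 2.1, (2.5) and integration by parts give

$$E\{W_uh_g(\mathbf Z_u)\mid\mathcal F_u\}=Q_{\nu_u}(g),\qquad Q_\nu(g):=\sum_S\nu(S)\,|\beta\tau_\vartheta(S)|^2\,|\beta\tau_\vartheta(S)-b|^2.\tag{2.6}$$

This is nonnegative and vanishes at $g=\gamma$, whatever the nuisance quantities are. Our estimator $\hat\gamma$ minimizes

$$\hat Q(g)=J^{-1}\sum_{\text{blocks}}W_uh_g(\mathbf Z_u)$$

over a compact set $\Gamma$ containing $\gamma$. We can write $h_g=\sum_\kappa a_\kappa(g)\,\partial^\kappa\varphi$, with polynomials $a_\kappa$ and multi-indices $\kappa$ of order at most four. The estimator can therefore be updated with fixed memory.

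**Algorithm 1.** Whenever an area completes a block:

1. Compute $W_u$.
2. Update the running averages $\hat A_\kappa$ of $W_u\,\partial^\kappa\varphi(\mathbf Z_u)$.
3. Minimize the polynomial $\sum_\kappa a_\kappa(g)\hat A_\kappa$ over $\Gamma$.

### 2.3 Uncertainty quantification

Let $\hat Q_i$ be the criterion computed from area $i$ alone. Put

$$\hat{\mathcal H}=\nabla^2\hat Q(\hat\gamma),\qquad \hat\Sigma=n^{-1}\sum_i\nabla\hat Q_i(\hat\gamma)\nabla\hat Q_i(\hat\gamma)^T.$$

With many independent areas and known $f_t$, Wald intervals are based on $\hat{\mathcal H}^{-1}\hat\Sigma\hat{\mathcal H}^{-1}/n$. No model for serial dependence is needed.

## 3. Properties of the Estimator

We state the results here and prove them in the Supplementary Material. Throughout, $N\ge L$. We write $\underline\rho_t$ for an $\mathcal E$-measurable lower bound on $\sum_d\rho_{t,d}(z)$ over all $z$.

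### 3.1 Identification and asymptotic properties

Identification requires only that there is an epidemic, that some of it is reported, and that short generation intervals can occur.

**Condition 1.** $EW_0<\infty$. With positive probability, the following hold together: $\Lambda_1>0$, $\underline\rho_{L-D}>0$, and $\omega_{t,s}>0$ for $t\le L$ and $s=1,2,3$.

**Theorem 3.1 (Identification).** *Assume Condition 1 and let $Q(g)=E\{W_0h_g(\mathbf Z_0)\}$. If $\beta=0$, then $Q\equiv0$. If $\beta\ne0$, then $\gamma$ is the unique zero of $Q$. In that case every model of Section 2.1 that gives the same law to the observed data has the same $(\beta,\theta)$.*

For a rate that is uniform in $n$ and $N$, we use the following bounds. Quantities written without $z$ are evaluated along the realized covariates, and $\tilde C_t=\sum_dC_{t,d}$.

**Condition 2.** There are a constant $c>0$ and an integer $\eta$ with $3\le\eta\le H-D$ such that:

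1. $|Z_t|\le1/c$, $f_t\ge c$ on $B$, $|\beta|\ge c$ and $\|\theta\|_1\le1-c$.
2. $\omega_{t,s}\ge c$ for $s\le\eta$ and $\omega_{t,s}=0$ for $s>\eta$. Counts are integers, $\tilde C_t\le I_t$, and $I_t=0$ for $t\le-\eta$.
3. Each moment of the following variables is bounded uniformly over areas and days: $e^{|\alpha_t|}$, $\iota_t$, $1/\underline\rho_t$ and $I_t/(1+\mu_t)$ for $t\ge1$, and $(1+I_t)/(1+\tilde C_t)$ for all $t$.

Part 3 allows Gaussian autoregressive errors, and Poisson or negative binomial infections with bounded dispersion. For $t\ge1$, its last requirement holds when $\tilde C_t$ dominates a $\mathrm{Binomial}(I_t,c)$ variable, as under independent reporting with probability at least $c$. Nothing is assumed about whether the epidemic grows or declines.

Call a block *active* if its area had an infection in the preceding $\eta$ days. Let $J^+$ be the number of active blocks.

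**Theorem 3.2 (Parametric rate without stationarity).** *Assume Condition 2. For all $\varepsilon,\delta\in(0,1)$ there is a constant $K$ such that, for all $n\ge1$ and $N\ge L$,*

$$P\big(|\hat\gamma-\gamma|>KJ^{-1/2},\ J^+\ge\delta J\big)\le\varepsilon .$$

*The constant depends only on $\varepsilon$, $\delta$, the bounds in Condition 2, and $B,\varphi,\Gamma,L,H,p$. If the densities $f_t$ are estimated, and the resulting weights satisfy $|\hat W_u-W_u|\le\Delta W_u$ for some random $\Delta$, the same bound holds with $J^{-1/2}+\Delta$ in place of $J^{-1/2}$.*

For one area without importation, every block is active on the non-extinction set. There $\hat\gamma-\gamma=O_P(N^{-1/2})$. Stationarity and ergodicity are thus unnecessary for consistent estimation in the model of Shi et al. (2022), given our assumptions on the covariates, even when $\omega$ and the reporting process are unknown.

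**Theorem 3.3 (Asymptotic normality).** *Let the areas be independent and identically distributed, with $N$ fixed. Assume Condition 1, $\beta\ne0$, $EW_u^2<\infty$ for each block, and that $\gamma$ is interior to $\Gamma$. Then, as $n\to\infty$,*

$$\sqrt n(\hat\gamma-\gamma)\xrightarrow{d}\mathcal N(0,\mathcal H^{-1}\Sigma\mathcal H^{-1}).$$

*Here $\mathcal H=E\nabla^2\hat Q_1(\gamma)$ is positive definite and $\Sigma=\operatorname{Var}\nabla\hat Q_1(\gamma)$. Both are consistently estimated as in Section 2.3.*

### 3.2 The reproduction number and discrete interventions

Covariate effects are ratios of reproduction numbers. The next theorem shows that the level requires exactly one further number.

**Theorem 3.4 (Level of the reproduction number).** *Assume Condition 1 and $\beta\ne0$. Let $\omega_{t,s}=\omega_s$ be nonrandom and positive exactly for $1\le s\le\eta$. Fix a day $t\ge2$ with $t+\eta+q\le k$.*

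*(a) If $\omega$ is known, then for each $z$ the law of the data determines a weighted mean $E\{\Omega R_t(z)\}/E\Omega$, for a weight $\Omega\ge0$.*

*(b) Suppose $\alpha_t$ is nonrandom, or is independent of the other $\alpha_w$, of $\iota$ and $\rho$, and of the initial infections. Then the law of the data determines $\omega$ and $ER_t(z)$ up to the tilt*

$$\omega_s\mapsto\omega_sa^s/G(a),\qquad R_t\mapsto G(a)R_t,\qquad\text{where }G(a)=\sum_s\omega_sa^s,\ a>0.$$

*In particular, the mean generation interval and the law of the data together determine both.*

*(c) Every such tilt is attained by a model with the same law of the data.*

When $R_t(z)$ is common to the areas, it is therefore identified under arbitrary time-varying under-reporting, without serological data.

The exponential link in (2.3) is not essential. For the next result, let $B$ be finite and take densities with respect to counting measure. Replace (2.3) by $R_t(z)=e^{\alpha_t}r(z_t)$, where $r>0$ is an unknown function.

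**Theorem 3.5 (Discrete interventions).** *Suppose that $0<EW_0<\infty$, that there is no importation, and that $\omega_{t,s}=0$ for $s>k$.*

*(a) Among such models, the law of the data determines $r$ up to a constant factor.*

*(b) Let $B=\{0,1\}$ and $\varrho=r(1)/r(0)<1$. Let the areas be independent and identically distributed with $EW_0^2<\infty$. With $s_i=Z_{i1}+\dots+Z_{ik}$, put*

$$\hat d(x)=\frac1n\sum_iW_{i0}\,x^{s_i}(1-x)^{k-s_i},\qquad \hat x=\inf\Big\{x\ge0:\min_{0\le j<k}(-1)^j\hat d^{(j)}(x)<-\delta_n\Big\}.$$

*If $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$, then $1-1/\hat x=\varrho+O_P(\delta_n)$.*

### 3.3 The minimax rate

We return to (2.3), with $p=1$, $q=0$, $k=2$ and $N=L$. Let the areas be independent and identically distributed, and let the $Z_t$ be independent and uniform on $B=[0,1]$. Put $\nu^*=E\sum_{S\ni2}\nu_0(S)$. This is the expected number of cases in $Y_0$ whose chain has a link on day 2, averaged over covariate paths with density $\varphi$.

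Let $\mathcal P$ be the class of models with $|\beta|\le1$, $EY_0^2\le K_0$ and $\nu^*\ge1/K_0$, where $K_0$ is a sufficiently large constant.

**Theorem 3.6 (Minimax rate).** *There are an estimator $\tilde\beta$ and a constant $K$ such that, throughout $\mathcal P$,*

$$E|\tilde\beta-\beta|\le K\min\big\{|\beta|+n^{-1/2},\ (|\beta|\sqrt n)^{-1}\big\}.$$

*Conversely, for every estimator $\check\beta$ and every $0<\beta_0\le1/2$,*

$$\sup_{\mathcal P:\ \beta_0\le\beta\le2\beta_0}E|\check\beta-\beta|\ge K^{-1}\min\big\{\beta_0,\ (\beta_0\sqrt n)^{-1}\big\}.$$

*Hence the minimax risk over $\mathcal P$ is of exact order $n^{-1/4}$. The lower bound holds already for Poisson infections with binomial under-reporting.*

## 4. An Example

A small example shows where the information lies. Take $R_t=e^{\beta z_t}$ and geometric generation intervals $\omega_s=\pi(1-\pi)^{s-1}$, with mean $1/\pi$. Let $I_0=A$, with no other initial or imported infections. Let infections be reported on the same day with probability $e^{-\beta z_t}/(\pi A)$, where $A$ is large. Since $\Lambda_1=\pi A$ and $\Lambda_{t+1}=(1-\pi)\Lambda_t+\pi I_t$, the mean reported count is

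$$\ell_t(z)=\prod_{v=1}^{t-1}\{1+\pi(e^{\beta z_v}-1)\}.\tag{4.1}$$

To first order, the daily growth rate responds by $\pi\beta z_v$. A growth-rate regression therefore confuses a strong effect and a long generation interval with a weak effect and a short one. The quadratic term $\pi\beta^2z_v^2/2$ of the daily growth factor separates the two. Its size explains the rate in Theorem 3.6.

For a binary covariate, (4.1) depends on $(\pi,\beta)$ only through $\pi(e^\beta-1)$. If infections are deterministic and reports are independent Poisson variables, the same is true of the whole law of the data. The bound on the generation interval in Theorem 3.5 therefore cannot be dropped.

## 5. Discussion

We have shown that external knowledge of the generation interval and the reporting process can be replaced by unconfounded variation in the covariates. The only prior information needed about these nuisance quantities consists of upper bounds on their memory. The level of $R_t$ needs one further number, and weak effects are intrinsically harder to estimate.

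The assumptions have limits. The renewal equation is linear, which suits the early phase but excludes depletion of susceptibles. Covariates must vary from day to day, and their effect on reporting must have finite memory. They may rescale infectiousness but not change its profile, so measures such as case isolation need a richer model (Favero, Scalia Tomba and Britton, 2022). Estimation also requires the covariate densities to be known or estimated.

Our results are theoretical, and we report no numerical study. The constants in Theorem 3.2 may be large, since the estimator uses fourth derivatives and products of inverse densities. We prove asymptotic normality only for many areas, and the minimax rate only for $q=0$. We make no claim about the consistency of the particular algorithm of Shi et al. (2022). An efficient version of our estimator is the natural next step.

## Supplementary Material

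Below, $K$ denotes a constant that may change from line to line.

### A. The lineage expansion and identification

**Proof of Lemma 2.1.** Let $Y(z)$ be the value of $Y_u$ when the covariates take their realized values before the block and the values $z$ within it. Condition on $\mathcal F_u$ and all the $U$'s. Then $Y(\cdot)$ is a fixed function, and $\mathbf Z_u$ has density $\prod_tf_t$, which is positive on $B^L$. So the conditional mean of $W_uh(\mathbf Z_u)$ is $M_u^{-1}\int_{B^L}h(z)Y(z)\,dz$. It remains to integrate $Y(z)$ over the $U$'s of the block.

Let $x_t(z)$ be the mean of $I_t(z)$ given $\mathcal F_u$. Let $\lambda_t=\sum_{s\ge t}\omega_{t,s}I_{t-s}$ be the infection potential due to infections before the block. By (2.1),

$$x_t=R_t\Big(\lambda_t+\sum_{v=1}^{t-1}\omega_{t,t-v}\,x_v\Big)+\iota_t,\qquad1\le t\le L.$$

By (2.2), the conditional mean of $Y(z)$ is $\sum_tP_t(z)x_t(z)$, where $P_t$ is the sum of $\rho_{t,d}$ over those $d$ with $L-D\le t+d\le L$. Since $L-2D=k+1$, we have $P_t=0$ for $t\le k$, and each $P_t$ depends only on $z_{k+1},\dots,z_L$.

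Iterating the recursion writes this mean as the sum, over chains $1\le t_1<\dots<t_j\le L$, of

$$(\lambda_{t_1}R_{t_1}+\iota_{t_1})\prod_{l=2}^j\big(\omega_{t_l,t_l-t_{l-1}}R_{t_l}\big)\,P_{t_j}.\tag{A.1}$$

Split the first factor into its two terms. Assign the first to $S=\{t_1,\dots,t_j\}$ and the second to $S=\{t_2,\dots,t_j\}$. Collecting terms and dividing by $M_u$ gives the $c_S$. ∎

The proof did not use (2.3), so the lemma also applies in the setting of Theorem 3.5.

We will need only a few lineages. Let $\mathcal A$ consist of the sets $\varnothing$, $\{2\}$, $\{2+j\}$ and $\{2,2+j\}$, for $1\le j\le q$. For $A\in\mathcal A$, put $S_A=\{1,\dots,L-D\}\setminus A$. This chain starts on day 1, ends on day $L-D$, and has steps of length at most three. With $\underline\omega=\min_{t\le L,\,s\le3}\omega_{t,s}$, (A.1) gives

$$T_{S_A}(z)\ge M_u^{-1}\,\lambda_1\,\underline\rho_{L-D}\,\underline\omega^{\,L}\prod_{w\in S_A}R_w(z).\tag{A.2}$$

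**Lemma A.1 (Curvature).** *Let $\nu$ be a finite nonnegative measure on subsets of $\{1,\dots,L\}$, with $\nu(S_A)\ge\underline\nu$ for all $A\in\mathcal A$. Then $Q_\nu(\gamma)=0$, and for every $g=(b,\vartheta)$,*

$$Q_\nu(g)\ge K^{-1}\underline\nu\,|\beta|^2\big(|b-\beta|^2+|\beta|^2|\vartheta-\theta|^2\big),$$

*where $K$ depends only on $L$ and a bound on $|\theta|$.*

*Proof.* By (2.5), $\tau_\theta(S)\in\{0,1\}$, so $Q_\nu(\gamma)=0$.

For general $\vartheta$, we have $\tau_\vartheta(S)=\sum_{w\in S}e_{w-2}$, where $e_j=\psi_j-\sum_m\vartheta_m\psi_{j-m}$. Here $e_j=0$ for $j<0$, $e_0=1$, and

$$e_j=\sum_{m=1}^q(\theta_m-\vartheta_m)\psi_{j-m}\qquad(j\ge1).$$

For $j=1,\dots,q$ this is a triangular system in $\theta-\vartheta$ with unit diagonal. Writing $\tau^0=\tau_\vartheta(S_\varnothing)$, we obtain

$$|\vartheta-\theta|\le K\max_{1\le j\le q}|e_j|,\qquad|\tau^0-1|\le K|\vartheta-\theta|.\tag{A.3}$$

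Let $F(\tau)=\tau(\beta\tau-b)$ and $\xi=\max_{A\in\mathcal A}|F(\tau_\vartheta(S_A))|$. Then $Q_\nu(g)\ge\underline\nu|\beta|^2\xi^2$.

Removing day 2 from a lineage lowers $\tau_\vartheta$ by 1, and removing day $2+j$ lowers it by $e_j$. Since $F$ is quadratic,

$$F(\tau^0)-F(\tau^0-1)-F(\tau^0-e_j)+F(\tau^0-1-e_j)=2e_j\beta .$$

Hence $|\beta||e_j|\le2\xi$, and (A.3) gives $|\beta||\vartheta-\theta|\le K\xi$. Also

$$F(\tau^0)-F(\tau^0-1)=\beta-b+2(\tau^0-1)\beta .$$

With (A.3), this gives $|b-\beta|\le K\xi$. The two bounds prove the lemma. ∎

**Proof of Theorem 3.1.** By (2.6), $Q=Q_\nu$ with $\nu=E\nu_0$. This is identically zero if $\beta=0$. Otherwise, Condition 1 and (A.2) give $\nu(S_A)>0$ for all $A\in\mathcal A$. By Lemma A.1, $\gamma$ is the unique zero of $Q$.

The densities $f_t$, and hence $W_0$ and $Q$, are determined by the law of the data. If another model with parameter $\gamma'$ has the same law, then (2.5) and (2.6) for that model give $Q(\gamma')=0$. So $\gamma'=\gamma$. ∎

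### B. Asymptotic properties

**Proof of Theorem 3.2.** We bound the noise in $\hat Q$, then bound the curvature of its conditional mean from below.

*Step 1: the weights have bounded second moments.* Put

$$X_t=1+\sum_{s=0}^{\eta-1}I_{t-s},\qquad G_t^+=\max(1,X_t/X_{t-1}),\qquad G_t^-=\max(1,X_{t-1}/X_t).$$

Then $X_t=1$ for $t\le-\eta$, and $G_t^+\le1+I_t/X_{t-1}$.

Since $\sum_j|\psi_j|\le1/c$ and the covariates are bounded, $|\log R_t-\alpha_t|\le K$. For $t\ge1$ we have $1+\mu_t\le(1+R_t+\iota_t)X_{t-1}$, so

$$G_t^+\le1+\frac{I_t}{1+\mu_t}(1+R_t+\iota_t).$$

For $t\le0$ we have $G_t^+\le1+I_t=(1+I_t)/(1+\tilde C_t)$. By Condition 2 and Hölder's inequality, each moment of $G_t^+$ is uniformly bounded.

Next,

$$Y_u\le\sum_{t=u+1}^{u+L}I_t\le L\,X_{u-D}\prod_{t=u-D+1}^{u+L}G_t^+.$$

Infections on the days $u-D-\eta<t\le u-D$ are reported, if at all, during the $H$ days counted by $M_u$. For these days $1+\tilde C_t\le M_u$. Therefore

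$$\frac{X_{u-D}}{M_u}\le\sum_{u-D-\eta<t\le u-D}\frac{1+I_t}{1+\tilde C_t}.$$

Since $W_u\le c^{-L}Y_u/M_u$, Hölder's inequality gives $EW_u^2\le K$.

*Step 2: the noise is of order $J^{-1/2}$.* Let $\bar A_\kappa$ be the average over blocks of $E\{W_u\partial^\kappa\varphi(\mathbf Z_u)\mid\mathcal F_u\}$. Within an area, the centered terms are martingale differences. Terms from different areas are independent given $\mathcal E$, with conditional mean zero. All the centered terms are therefore uncorrelated, and

$$E|\hat A-\bar A|^2\le K/J.\tag{B.1}$$

By (2.6), $\sum_\kappa a_\kappa(g)\bar A_\kappa=Q_{\bar\nu}(g)$, where $\bar\nu$ is the average of the $\nu_u$.

*Step 3: the curvature is bounded below.* In an active block $X_u\ge2$, so $\lambda_1\ge c(X_u-1)\ge cX_u/2$. Moreover,

$$M_u\le\sum_{u-H-D<t\le u}X_t\le(H+D)\,X_u\prod_{u-H-D<t\le u}G_t^-.$$

By (A.2), every active block satisfies $\nu_u(S_A)\ge e^{-\zeta_u}$ for all $A\in\mathcal A$, where

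$$\zeta_u=K+\log^+(1/\underline\rho_{u+L-D})+\sum_{t=u+1}^{u+L}|\alpha_t|+\sum_{u-H-D<t\le u}\log G_t^-.$$

We have no bound on an individual $G_t^-$. However, $X_t$ starts at 1 and never falls below 1, so its total decline is bounded by its total growth:

$$\sum_{t\le N}\log G_t^-=\sum_{t\le N}\log G_t^+-\log X_N\le\sum_{-\eta<t\le N}\log G_t^+.$$

Each day enters a bounded number of the $\zeta_u$. By Step 1, $E\sum_{\text{blocks}}\zeta_u\le KJ$. Markov's inequality gives $\sum\zeta_u\le2KJ/\varepsilon$ outside an event of probability $\varepsilon/2$. When this holds and $J^+\ge\delta J$, Jensen's inequality over the active blocks yields

$$\bar\nu(S_A)\ge\frac{J^+}{J}\exp\Big(-\frac{\sum\zeta_u}{J^+}\Big)\ge\delta\,e^{-2K/(\varepsilon\delta)}\qquad(A\in\mathcal A).$$

*Step 4: conclusion.* On the event of Step 3, Lemma A.1 gives $Q_{\bar\nu}(g)\ge c'|g-\gamma|^2$ for a constant $c'>0$. We have $\hat Q(\hat\gamma)\le\hat Q(\gamma)$ and $Q_{\bar\nu}(\gamma)=0$, and the $a_\kappa$ are Lipschitz on $\Gamma$. Hence

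$$c'|\hat\gamma-\gamma|^2\le\sum_\kappa\{a_\kappa(\hat\gamma)-a_\kappa(\gamma)\}(\bar A_\kappa-\hat A_\kappa)\le K|\hat\gamma-\gamma|\,|\hat A-\bar A|.\tag{B.2}$$

Now (B.1) and Chebyshev's inequality give the first claim.

Using estimated weights changes $\hat A$ by at most $K\Delta J^{-1}\sum W_u$. The average $J^{-1}\sum W_u$ has bounded expectation, so (B.2) and Markov's inequality give the second claim. ∎

**Proof of Theorem 3.3.** Here $\hat A$ is an average of $n$ independent, identically distributed, square-integrable vectors. By (2.6), $E\hat Q=Q_\nu$ with $\nu=E\bar\nu$. The first block alone gives $\nu(S_A)>0$ for all $A\in\mathcal A$.

By Lemma A.1, the polynomial $Q_\nu$ has zero gradient and positive definite Hessian $\mathcal H$ at $\gamma$. The argument for (B.2), with $E\hat A$ in place of $\bar A$, gives $\hat\gamma-\gamma=O_P(n^{-1/2})$. So $\nabla\hat Q(\hat\gamma)=0$ with probability tending to one.

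By the law of large numbers for $\hat A$, the Hessian of $\hat Q$ converges to that of $Q_\nu$ uniformly on $\Gamma$. A Taylor expansion gives

$$\sqrt n(\hat\gamma-\gamma)=-\mathcal H^{-1}\sqrt n\,\nabla\hat Q(\gamma)+o_P(1),$$

and the central limit theorem applies. Finally, $\hat{\mathcal H}$ and $\hat\Sigma$ are polynomials in $\hat\gamma$ whose coefficients are averages of integrable variables, so they are consistent. ∎

### C. Proofs of Theorems 3.4–3.6

For the first block, define

$$m(z_1,\dots,z_k)=\sum_SE\int_{B^{L-k}}T_S(z)\,dz_{k+1}\cdots dz_L.$$

By Lemma 2.1, the law of the data determines $m$ almost everywhere on $B^k$. Under (2.3), $m$ is a finite sum of exponentials, so it is determined everywhere.

**Proof of Theorem 3.4.** By Theorem 3.1, the data determine the operators

$$\Xi_v=|\beta|^{-2}\beta^T\Big(\nabla_v-\sum_m\theta_m\nabla_{v+m}\Big),\qquad v+q\le k.$$

By (2.5), $\Xi_v$ keeps the terms of $m$ with $v\in S$ and removes the others. For $1\le s\le\eta$, let

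$$\Pi_s=\Xi_{t-1}\,\Xi_{t+s}\prod_{t<v<t+s}(1-\Xi_v).$$

This keeps the chains that pass from day $t-1$ to day $t+s$, either directly or through day $t$ alone. In (A.1), the direct route contributes $\omega_{s+1}$ and the other contributes $\omega_1\omega_sR_t(z)$. All remaining factors are shared. Let $\Omega_s\ge0$ be the sum of the products of these remaining factors, integrated over the last $L-k$ covariates. Then

$$\Pi_s\Xi_t\,m=\omega_1\omega_s\,E\{\Omega_sR_t(z)\},\qquad\Pi_s(1-\Xi_t)\,m=\omega_{s+1}\,E\Omega_s.$$

Consider the chain with unit steps from day 1 to day $t-1$, and from day $t+s$ to day $L-D$. By Condition 1, it gives $E\Omega_s>0$. Taking $s=1$ proves (a).

The weight $\Omega_s$ does not involve $\alpha_t$. Under the assumption of (b), the data therefore determine

$$\frac{\omega_{s+1}}{\omega_1\omega_s\,ER_t(z)},\qquad s=1,\dots,\eta.$$

The first zero of this sequence determines $\eta$. Given a second such model with the same law, set $a=\omega_1'ER_t'(z)/\{\omega_1ER_t(z)\}$. Then $\omega'_{s+1}/\omega'_s=a\,\omega_{s+1}/\omega_s$. It follows that $\omega'_s=\omega_sa^s/G(a)$ and $ER_t'(z)=G(a)ER_t(z)$. The mean of the tilted distribution is strictly increasing in $a$, because its derivative in $\log a$ is a positive variance. This proves (b).

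For (c), take the tilted $\omega'$ and, for all days $v$, set

$$R'_v=G(a)R_v,\quad I'_v=Aa^vI_v,\quad\iota'_v=Aa^v\iota_v,\quad\rho'_{v,d}=\rho_{v,d}/(Aa^v),\quad C'_{v,d}=C_{v,d}.$$

Equations (2.1) and (2.2) hold by substitution. Equation (2.3) holds after adding constants to $\epsilon_v$ and to the starting values. The observed data are unchanged. A large $A$ keeps the reporting probabilities at most one up to day $N$. For rational $a$, it can also be chosen to keep the counts integer. ∎

**Proof of Theorem 3.5.** By Lemma 2.1, $m(z)=P(r(z_1),\dots,r(z_k))$. Here $P$ is a nonzero polynomial with nonnegative coefficients that is affine in each variable. In (A.1), $\iota=0$ and $\lambda_t=0$ for $t>k$. So every contributing $S$ meets $\{1,\dots,k\}$, and $P(0)=0$. In particular, $P$ is strictly increasing on the positive orthant in at least one variable.

(a) Let $(r',P')$ come from a second model with the same law. If $r$ is constant, then so is $m$, and hence so is $r'$.

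Otherwise, vary one coordinate in which $P$ is strictly increasing and hold the others fixed. This gives $a_0+a_1r=a_0'+a_1'r'$ on $B$, with $a_1>0$ and $a_1'\ge0$. Since $r$ is not constant, $a_1'>0$. After rescaling $r'$, we have $r'=r+c_0$ for a constant $c_0$. Exchanging the two models if necessary, we may assume $c_0\ge0$.

The polynomials $P(x_1,\dots,x_k)$ and $P'(x_1+c_0,\dots,x_k+c_0)$ are affine in each variable. They agree on a product set with at least two values in each coordinate, so they are identical. At $x=0$ this gives $P'(c_0,\dots,c_0)=0$. Since $P'$ is nonzero with nonnegative coefficients, $c_0=0$.

(b) Normalize $r(0)=1$, and put $x^*=1/(1-\varrho)$ and $\bar P(y)=P(y,\dots,y)$. By Lemma 2.1, and because $P$ is affine in each variable,

$$d(x):=E\hat d(x)=\bar P(1-x/x^*).$$

The coefficients of $\hat d-d$ are $O_P(n^{-1/2})$. With probability tending to one, $|\hat d^{(j)}-d^{(j)}|<\delta_n$ on $[0,x^*+1]$ for all $j<k$.

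Since $\bar P$ has nonnegative coefficients, $(-1)^jd^{(j)}\ge0$ on $[0,x^*]$. So $\hat x\ge x^*$ on that event.

Let $j_0\in\{1,\dots,k\}$ be the lowest degree present in $\bar P$. Then $(-1)^{j_0-1}d^{(j_0-1)}$ vanishes at $x^*$ with strictly negative derivative. For a suitable $K$ and large $n$, it is below $-2\delta_n$ at $x^*+K\delta_n$. So $\hat x\le x^*+K\delta_n$ on the same event, which proves (b). ∎

**Proof of Theorem 3.6.** *Upper bound.* Here $W_0=Y_0$. Let $\hat A_1$ and $\hat A_2$ be the sample means of $-Y_0\,\partial_{z_2}\varphi(\mathbf Z_0)$ and $Y_0\,\partial_{z_2}^2\varphi(\mathbf Z_0)$. By Lemma 2.1 and (2.5), their expectations are

$$A_1=\beta\nu^*,\qquad A_2=\beta^2\nu^*.$$

Also $1/K_0\le\nu^*\le E\{Y_0\varphi(\mathbf Z_0)\}\le K$. The error $e=|\hat A_1-A_1|+|\hat A_2-A_2|$ satisfies $Ee\le Kn^{-1/2}$.

Let $\tilde\beta$ be the projection of $\hat A_2/\hat A_1$ onto $[-K_0|\hat A_1|,K_0|\hat A_1|]$, with $\tilde\beta=0$ if $\hat A_1=0$. In all cases,

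$$|\tilde\beta-\beta|\le K_0|\hat A_1|+|\beta|\le K(|\beta|+e).\tag{C.1}$$

Suppose $\beta\ne0$. If $e\le|A_1|/2$, then $|\hat A_2/\hat A_1-\beta|\le2e/|A_1|\le2K_0e/|\beta|$. The projection adds at most $K_0e$ to this error, because $|\beta|\le K_0|\hat A_1|+K_0e$. If $e>|A_1|/2$, then $|\beta|\le2K_0e$, and (C.1) bounds the error by $Ke$.

In both cases $|\tilde\beta-\beta|\le Ke/|\beta|$. Taking expectations here and in (C.1) gives the upper bound.

*Lower bound.* Use the example of Section 4, with Poisson infections, independent reporting and an integer $A\ge4$. For $0<\delta\le1$, compare

$$(\beta,\pi)=\big(\beta_0,\tfrac12\big)\qquad\text{and}\qquad(\beta',\pi')=\Big(\beta_0(1+\delta),\ \frac1{2(1+\delta)}\Big).$$

Both models lie in $\mathcal P$ once $K_0$ is large. Indeed, induction on $t$ bounds $E(I_t/A)^2$ uniformly in $A$, and this bounds $EY_0^2$. Also, by (2.5) and (4.1),

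$$\nu^*\ge\beta^{-1}\int\varphi\,\partial_{z_2}\ell_L\,dz\ge\pi\ge\tfrac14,$$

and likewise in the second model.

Fix $z$ and let $A\to\infty$. By induction, $I_t(z)/A\to\pi e^{\beta z_t}\ell_t(z)$ in probability. Given the infections, the reports are independent binomial variables. Their joint law thus converges to that of independent Poisson variables with means $\ell_t(z)$. The sample space is countable, so the convergence is in total variation. For fixed $n$, dominated convergence over $z$ extends this to the law of the whole sample.

In both models,

$$\pi(e^{\beta z_v}-1)=\frac{\beta_0}{2}\int_0^{z_v}e^{\beta x}\,dx.$$

The two values differ by at most $\beta_0^2\delta$. Hence $|\ell_t-\ell_t'|\le K\beta_0^2\delta$, while $\ell_t,\ell_t'\ge1$. The Kullback–Leibler divergence between Poisson laws with means $\ell$ and $\ell'$ is at most $(\ell-\ell')^2/\ell'$. So the divergence between the limiting sample laws is at most $Kn\beta_0^4\delta^2$.

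Choose $\delta=\min\{1,c_1/(\beta_0^2\sqrt n)\}$ with $c_1$ small. By Pinsker's inequality, the limiting laws are within total variation distance $1/4$. For large $A$, the actual laws are within $1/2$.

For any estimator, the sum of the two risks is at least $|\beta-\beta'|$ times one minus this distance. One of the risks is therefore at least $\beta_0\delta/4$, which is the stated lower bound. Taking $\beta_0=n^{-1/4}/2$ and comparing with the upper bound gives the rate $n^{-1/4}$. ∎
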